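# Fundamental Limits on Tracking Drifting Constraints over Adaptive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how accurately a network can track the minimizer of a smooth, strongly convex aggregate cost from noisy gradients, when the cost gradients and $m$ inequality constraints on $\mathbb R^M$, $M\ge2$, drift by at most $\delta$ per iteration. The constraints are assumed to be Lipschitz and uniformly strictly feasible. For affine constraints, the minimax steady-state mean-square error as $\delta\to0$ has order
$$\delta^{1/(2-2^{-r})},\qquad r=\min\{m,M-1\}.$$
Each additional moving hyperplane therefore lowers the exponent, through $2/3,\,4/7,\,8/15,\dots$, until the dimension is exhausted. For general convex constraints, the exponent is $4/7$ in the plane and $1/2$ in all higher dimensions. The lower bounds hold even if all future constraints are known. The matching upper bounds let the agents share their constraints. We also show that, with suitable penalties and combination weights and $m\ge2$, the best-tuned penalized adapt-then-combine diffusion strategy has worst-case error of order $\delta^{1/2}$. This order cannot be improved for convex constraints when $M\ge3$, but it can be improved by a power of $\delta$ for any fixed number of hyperplanes.

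## I. Introduction

In constrained distributed optimization, a collection of agents seeks the point that minimizes their total cost among the points that satisfy everyone's constraints. When the constraints change with time, so does this point, and the agents must follow it using streaming data.

Towfic and Sayed [1] designed a penalized diffusion strategy for this task. They proved mean-square error bounds for static problems and demonstrated tracking in a simulation where each agent owns one moving hyperplane. The strategy was later extended to coupled problems [2]. The simulation raises two questions. How well can *any* strategy track a given number of moving hyperplanes, and how close does penalized diffusion come?

The usual theory of stochastic tracking starts from a bound $\Delta$ on the movement of the minimizer per iteration and gives a mean-square error of order $\Delta^{2/3}$ [3]. Lower bounds of the same type appear in [4]. This theory does not settle our questions, because a constraint that moves by $\delta$ can displace the minimizer by about $\sqrt\delta$. Substituting $\Delta=\sqrt\delta$ gives only $\delta^{1/3}$.

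In this work, we answer both questions up to constant factors, for small drift, smooth strongly convex costs, and Lipschitz constraints with a common strictly feasible point. Table I summarizes the answers.

**Table I.** Exponent of $\delta$ in the worst-case error under Assumptions 1–3. The last column is subject to the conditions of Theorem 3.

| Constraints | Best possible | Best-tuned penalized diffusion, $m\ge2$ |
|---|---|---|
| Affine, $r=\min\{m,M-1\}\ge1$ | $1/(2-2^{-r})$ | $1/2$ |
| Convex, $M=2$ | $4/7$ | $1/2$ |
| Convex, $M\ge3$ | $1/2$ | $1/2$ |

The deciding quantity is the number of distinct places that the constraints can make the minimizer visit, since the gradient must be learned afresh at each place. We show that $r$ hyperplanes, each translating over a bounded distance, can lead the minimizer through about $\varepsilon^{-(2-2^{1-r})}$ points that are $\varepsilon$ apart. An argument based on the singular values of the active constraints then gives a strategy whose error matches the resulting lower bound.

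**Notation.** We write $e_l$ for the $l$-th basis vector, $w(l)$ for the $l$-th entry of $w$, $[x]_+=\max\{x,0\}$, and $P_{\mathbb X}$ for the projection onto $\mathbb X$. Norms are Euclidean or spectral. Except in Theorem 3(a) and its proof, $c$ and $C$ are positive constants that depend only on $m$ and on the curvature bounds $\lambda_{\min},\lambda_{\max}$ below. They may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. The threshold in "for small $\delta$" may also depend on the noise level and the number of agents.

## II. Background: Moving Constraints

Two nearly parallel hyperplanes behave like the blades of a pair of scissors. Consider
$$w(1)\le z_1,\qquad w(1)-s\,w(2)\le z_2,$$
with $s$ small. Their boundaries meet at $w(2)=(z_1-z_2)/s$. If $z_2$ moves at speed $\delta$, the intersection moves at speed $\delta/s$. It can carry the minimizer only over a distance of order $s$, because the Lagrange multipliers must remain nonnegative.

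Take $s=\sqrt\varepsilon$. A change of order $\varepsilon$ in $z_2$ sweeps the minimizer through $\varepsilon^{-1/2}$ cells of size $\varepsilon$. Shifting both hyperplanes by $\varepsilon$ takes about as long and opens a new row of cells. Hence $\varepsilon^{-3/2}$ cells are visited in $1/\delta$ iterations. Estimating the gradient to accuracy $\varepsilon$ takes $\varepsilon^{-2}$ samples per cell. This suggests $\varepsilon^{-7/2}\approx1/\delta$, or $\varepsilon^2\approx\delta^{4/7}$. The rest of the article makes this heuristic rigorous and extends it to any number of constraints.

## III. Constrained Tracking over Networks

At time $i\ge0$, agent $k\in\{1,\dots,N\}$ has a cost $J_{k,i}$ on $\mathbb R^M$. There are $m$ constraint functions $g_{l,i}$, each owned by one agent. The target is
$$w_i^\star=\arg\min_{w\in\mathbb W_i}J_i(w),\qquad J_i=\frac1N\sum_{k=1}^NJ_{k,i},$$
where $\mathbb W_i=\{w:g_i(w)\le0\}$ and $g_i=\max_l g_{l,i}$.

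### A. Penalized Diffusion

The penalized adapt-then-combine (ATC) strategy of [1] is
$$\begin{aligned}
\zeta_{k,i}&=w_{k,i-1}-\mu\,\widehat{\nabla}J_{k,i}(w_{k,i-1}),\\
\psi_{k,i}&=\zeta_{k,i}-\mu\eta\,\nabla p_{k,i}(\zeta_{k,i}),\\
w_{k,i}&=\sum_{\ell}a_{\ell k}\psi_{\ell,i}.
\end{aligned}\tag{1}$$
Here $\widehat\nabla J_{k,i}$ is a noisy gradient, $p_{k,i}$ penalizes violations of agent $k$'s constraints, and $A=[a_{\ell k}]$ is doubly stochastic. The step-size $\mu$ and the penalty parameter $\eta$ are constant.

### B. Comparison with Variation-Based Bounds

Besbes, Gur and Zeevi [5] obtained a square-root rate for strongly convex costs whose *values* drift in an unknown manner over a fixed feasible set. Hamoud, Usmanova and Levy [6] use a model of constraint drift close to ours. With functions revealed exactly after each decision, they keep all iterates feasible and bound the average regret by the square root of the average drift.

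An upper bound of order $\sqrt\delta$ is therefore to be expected, and our proofs of it use time windows as in [5]. The exponent $2/3$ is also classical. To our knowledge, the intermediate exponents are new, as are the lower bounds caused by constraints whose motion is fully known.

### C. Comparison with Related Constructions

Nested zigzags have been used to produce solution paths with exponentially many linear pieces [7]. Our construction has a similar nesting, but counts separated points under a speed limit. Half-spaces tangent to the level sets of a quadratic are used in [8], following Krishna et al., to prove lower bounds on movement for nested feasible sets. The recursion behind our exponents has the same form as the one in batched bandits [9].

We also use three standard tools: Assouad's method [10], the robust selection rule of Nemirovski and Yudin [11], and the projection-residual error bound [12]. The versions we need are proved in the appendices.

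## IV. Analysis Setup and Main Assumptions

A *strategy* knows $\delta$, the parameters below, and all constraints up to the current time. At each time it selects one query point per agent using past observations, receives the $N$ noisy gradients, and outputs estimates $w_{k,i}$. It may be randomized, and its communication and computation are unrestricted. Its error is
$$\mathcal E=\limsup_{i\to\infty}\ \max_k\ \mathbb E\|w_i^\star-w_{k,i}\|^2.$$

### A. Main Assumptions

Fix $0<\lambda_{\min}<1<\lambda_{\max}$ and $\sigma>0$. The costs and constraints are deterministic sequences.

**Assumption 1 (Costs).** Each $J_{k,i}$ is twice continuously differentiable, $\|\nabla J_{k,i}(0)\|\le3$, and, for all $w$,
$$\lambda_{\min}I\le\nabla^2J_{k,i}(w)\le\lambda_{\max}I,\qquad\|\nabla J_{k,i+1}(w)-\nabla J_{k,i}(w)\|\le\delta(1+\|w\|).$$

**Assumption 2 (Constraints).** Each $g_{l,i}$ is convex and $2$-Lipschitz, $g_{l,i}(0)\le-1/2$, and, for all $w$,
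$$|g_{l,i+1}(w)-g_{l,i}(w)|\le\delta(1+\|w\|).$$

**Assumption 3 (Gradient noise).** Given the past and the current query points, the gradient errors have zero mean and are uncorrelated across agents. The error at a query point $w$ has conditional second moment at most $\sigma^2(1+\|w\|^2)$.

The curvature and noise conditions are of the kind used in [1]. Assumption 2 guarantees that all feasible sets contain a fixed ball, so our lower bounds do not come from near-infeasibility.

**Fact 1 (Sensitivity).** We have $\|w_i^\star\|\le3/\lambda_{\min}$, and the Lagrange multipliers $\beta_l\ge0$ at $w_i^\star$ satisfy $\sum_l\beta_l\le C$. Moreover,
$$\nabla J_i(w_i^\star)^{\mathsf T}(w-w_i^\star)\ge-C[g_i(w)]_+\quad\text{for all }w,\tag{2}$$
$$\|w_i^\star-w_j^\star\|^2\le C\delta|i-j|.\tag{3}$$
The same holds if only a subset of the constraints is imposed.

*Proof.* The origin is feasible, so $\nabla J_i(w_i^\star)^{\mathsf T}w_i^\star\le0$. Strong convexity then gives $\lambda_{\min}\|w_i^\star\|^2\le3\|w_i^\star\|$. Multipliers exist by Slater's condition, and the optimality conditions give
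$$\nabla J_i(w_i^\star)^{\mathsf T}(w-w_i^\star)\ge-\sum_l\beta_lg_{l,i}(w).$$
Setting $w=0$ bounds $\sum_l\beta_l$, and (2) follows. Finally, add (2) at time $i$ with $w=w_j^\star$ to (2) at time $j$ with $w=w_i^\star$. Strong convexity and the drift bounds give (3). ∎

Let $\mathcal R_{\rm cvx}(\delta)$ be the infimum over strategies of the supremum of $\mathcal E$ over all instances satisfying Assumptions 1–3. Define $\mathcal R_{\rm aff}(\delta)$ in the same way, with all $g_{l,i}$ affine. We write $\sigma_N^2=\sigma^2/N$.

## V. Main Results

**Theorem 1 (Moving hyperplanes).** Let $m\ge1$, $M\ge2$ and $r=\min\{m,M-1\}$. Under Assumptions 1–3 and for small $\delta$,
$$\boxed{\ \mathcal R_{\rm aff}(\delta)\asymp\left(\frac{\sigma^2\delta}{N}\right)^{1/(2-2^{-r})}\ }$$

**Theorem 2 (Moving convex constraints).** Let $m\ge1$. Under Assumptions 1–3 and for small $\delta$,
$$\mathcal R_{\rm cvx}(\delta)\asymp\begin{cases}(\sigma^2\delta/N)^{4/7},&M=2,\\(\sigma^2\delta/N)^{1/2},&M\ge3.\end{cases}$$

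*Proof of Theorems 1 and 2.* See Section VI and Appendix A for the lower bounds, and Appendix B for the upper bounds. ∎

**Remark 1.** In the lower bounds, all agents have the same cost and the entire constraint sequence may be disclosed in advance. In Theorem 1 the hyperplanes only translate. Except in the planar case of Theorem 2, the cost gradients drift by only $o(\delta)$ per iteration. The costs are not quadratic, and we make no minimax claim for the subclass of quadratic costs.

**Remark 2.** The strategies in Appendix B are described for a fusion center. On a connected network of diameter $D$, one agent can play this role by spending $O(D)$ iterations on each round of queries. This replaces $\delta$ by $O(D\delta)$ and, by (3), adds a delay error $O(D\delta)$. The exponents therefore hold on every fixed connected network. Unlike (1), these strategies require the agents to disclose their constraints.

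We now compare (1) with these limits.

**Theorem 3 (Penalized diffusion).** Let Assumptions 1–3 hold, and let $A$ be doubly stochastic.

(a) Suppose $\|A-\frac1N\mathbb 1\mathbb 1^{\mathsf T}\|<1$. Suppose each $p_{k,i}$ is nonnegative and convex, has a $1$-Lipschitz gradient, and vanishes where agent $k$'s constraints hold. Suppose also that $p_{k,i}\ge c_p[g_{l,i}]_+^2$ for each of those constraints, with a fixed $c_p>0$. Then, for $\delta\le\mu\le\mu_0$ and $1\le\eta\le1/\mu$, strategy (1) satisfies
$$\mathcal E\le C\left(\frac1\eta+\frac\delta\mu\right).$$
Here $C$ and $\mu_0>0$ may also depend on $N$, $\sigma$, $A$ and $c_p$.

(b) Let $m,M\ge2$. Suppose that, for affine constraints, each correction $\zeta_{k,i}-\psi_{k,i}$ is a nonnegative combination of the constraint gradients. Then, for small $\delta$ and every $\mu,\eta>0$, there is an affine instance with constant quadratic costs on which
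$$\mathcal E\ge\frac1{600}\left(\frac{\sigma^2\delta}{N}\right)^{1/2}.$$

*Proof.* See Appendix C. ∎

The condition on $A$ in (a) holds for every symmetric primitive choice. For affine constraints, the penalty $\frac1{8m}\sum_l[g_{l,i}]_+^2$, summed over the agent's own constraints, satisfies the conditions of both parts. For convex constraints, so does half the squared distance to the agent's own feasible set. Part (b) also covers local projections and any sum of differentiable nondecreasing functions of the $g_{l,i}$.

The choice $\mu=\sqrt\delta$, $\eta=1/\mu$ gives $\mathcal E=O(\sqrt\delta)$. This is the endpoint $\theta=1$ of the family $\eta=\mu^{-\theta}$, $0<\theta<1$, considered in [1]. By Theorem 2, no strategy has a better order for convex constraints when $M\ge3$. By Theorem 1, a better order is possible for every fixed number of hyperplanes, and by (b) no tuning of (1) reaches it once $m\ge2$.

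## VI. Worst-Case Examples

Let $J^\circ(w)=\frac12\|w-2e_1\|^2$ on $\mathbb R^n$. An *$\varepsilon$-tour* of duration $\tau$ with $K$ stops is a family of constraints $g_l(t,\cdot)$, $0\le t\le\tau$, with two properties.

1. Each $g_l(t,w)$ is convex and $2$-Lipschitz in $w$, is $1$-Lipschitz in $t$, and satisfies $g_l(t,0)\le-1/2$.
2. There are times $t_1<\dots<t_K$, points $x_j$ at mutual distances at least $2\varepsilon$, and unit vectors $f_j$ such that, at time $t_j$, the point $x_j$ is the constrained minimizer of $J^\circ$ and both points $x_j\pm\varepsilon f_j$ are feasible.

The last requirement leaves the minimizer free to respond to a small change in the cost. For $1\le d\le2$, we use throughout the scale
$$\varepsilon=(\sigma_N^2\delta)^{1/(2+d)},\qquad\text{so that}\qquad\frac{\sigma_N^2}{\varepsilon^2}=\frac{\varepsilon^d}{\delta}.\tag{4}$$

**Lemma 1 (Tours force errors).** Let $n\le\min\{M,m+2\}$. Suppose that, for all small $\varepsilon$, there is an $\varepsilon$-tour in $\mathbb R^n$ with at most $m$ constraints, $\tau\ge c\varepsilon$ and $K\asymp\tau\varepsilon^{-d}$. Then $\mathcal R_{\rm cvx}(\delta)\ge c(\sigma_N^2\delta)^{2/(2+d)}$ for small $\delta$. If the tours are affine, the same bound holds for $\mathcal R_{\rm aff}(\delta)$.

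*Proof.* See Appendix A. ∎

### A. Nested Scissors

Let $n=r+1$ and, for $1\le l\le r$, set
$$s_l=\varepsilon^{1-2^{1-l}},\qquad d_l=2-2^{1-l},\qquad n_l=\left\lfloor\frac{s_l}{4r\varepsilon}\right\rfloor.$$
These values satisfy
$$\varepsilon s_l=\varepsilon^{d_l},\qquad n_1\cdots n_l\asymp\varepsilon^{-d_l}.\tag{5}$$
Take the normals $b_1=e_1$ and $b_l=e_1-s_le_l$ for $2\le l\le r$. To each point $x$ in the box
$$1\le x(1)\le1+\frac1{2r},\qquad0\le x(l)\le\frac{s_l}{2r}\ \ (2\le l\le r),\qquad x(r+1)=0,$$
associate the constraints $g_l(w)=b_l^{\mathsf T}(w-x)$. They are $2$-Lipschitz and satisfy $g_l(0)\le-1/2$. Furthermore,
$$-\nabla J^\circ(x)=\Big(2-x(1)-\sum_{l=2}^r\frac{x(l)}{s_l}\Big)b_1+\sum_{l=2}^r\frac{x(l)}{s_l}\,b_l,$$
and all coefficients are nonnegative. Hence $x$ is the constrained minimizer. The points $x\pm\varepsilon e_{r+1}$ are feasible.

The box contains an $n_1\times\dots\times n_r$ grid of spacing $2\varepsilon$. Move $x$ through this grid in back-and-forth lexicographic order, with coordinate $r$ varying fastest, so that consecutive stops are neighbors. A step in coordinate $l$ changes the constraints by at most $2\varepsilon s_l$, and we perform it at constant speed in time $2\varepsilon s_l$.

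There are at most $n_1\cdots n_l$ steps in coordinate $l$. By (5), they take total time at most $C$. The steps in coordinate $1$ alone take time $2\varepsilon(n_1-1)\ge c$. Thus $\tau\asymp1$ and $K\asymp\varepsilon^{-d_r}$. Since $2/(2+d_r)=1/(2-2^{-r})$, Lemma 1 gives the lower bound in Theorem 1.

### B. A Single Convex Constraint

Suppose $y_1,\dots,y_K\in\mathbb R^{n-1}$ have norm at most $1/2$, are at least $2\varepsilon$ apart, and satisfy
$$\|y_j-y_{j'}\|^2\le\tfrac12|t_j-t_{j'}|.\tag{6}$$
Define the unit vectors $u_j=(\sqrt{1-\|y_j\|^2},\,y_j)$ and the stops $x_j=2e_1-u_j$. The map $y\mapsto\sqrt{1-\|y\|^2}$ is $1$-Lipschitz on the ball of radius $1/2$, so $4\varepsilon^2\le\|u_j-u_{j'}\|^2\le|t_j-t_{j'}|$ for $j\ne j'$. Let
$$g(t,w)=\max_j\left\{u_j^{\mathsf T}(w-x_j)-|t-t_j|\right\}.$$
This function is convex in $w$ and $1$-Lipschitz in each argument, and $g(t,0)\le1-\sqrt3<-1/2$.

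If $h\perp u_j$ and $\|h\|\le\varepsilon$, then for every $j'\ne j$,
$$u_{j'}^{\mathsf T}(x_j+h-x_{j'})=\tfrac12\|u_j-u_{j'}\|^2+(u_{j'}-u_j)^{\mathsf T}h\le\|u_j-u_{j'}\|^2\le|t_j-t_{j'}|.$$
Hence $x_j+h$ is feasible at time $t_j$. At that time every feasible $w$ satisfies $u_j^{\mathsf T}(w-x_j)\le0$. Since $u_j=-\nabla J^\circ(x_j)$, the point $x_j$ is optimal. We have obtained a tour with $\tau=t_K$, and it remains to choose the $y_j$.

*In the plane*, take $K=\lfloor\varepsilon^{-1/2}\rfloor$, $y_j=2\varepsilon j$ and $t_j=8\varepsilon^{3/2}j$. Then (6) holds, $\tau\asymp\varepsilon$, and Lemma 1 applies with $d=3/2$.

*In three dimensions*, let the $y_j$ form a $2^q\times2^q$ grid of spacing $2\varepsilon$ in $[0,1/4]^2$, with $2^q\asymp1/\varepsilon$. List them in Hilbert-curve order [13]. In this order, successive blocks of $4^p$ points fill adjacent squares with $2^p$ points per side. Choosing the least $p$ with $4^p\ge|j-j'|$ gives
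$$\|y_j-y_{j'}\|^2\le5\cdot4^p(2\varepsilon)^2\le80\varepsilon^2|j-j'|.$$
So (6) holds with $t_j=160\varepsilon^2j$. Now $\tau\asymp1$, and Lemma 1 applies with $d=2$. This proves the lower bounds in Theorem 2.

## VII. Conclusion

Under Assumptions 1–3 and for $M\ge2$, we found the exact order of the smallest worst-case tracking error as the drift tends to zero. For hyperplanes, its exponent depends on their number and on the dimension, and approaches $1/2$ as both grow. One convex constraint in three dimensions already forces the exponent $1/2$, which suitably tuned penalized diffusion attains. We have not determined whether the better exponents can be reached by agents that keep their constraints private.

## Appendix A: Proof of Lemma 1

We may assume $M=n$. Otherwise, give each extra coordinate the cost $\frac12w(l)^2$, no noise, and no role in the constraints. Unused constraints are set to the constant $-1$.

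### A. The Instances

Sample the tour at the multiples of $\delta$ and at the times $t_j$. Traverse these samples forward and backward indefinitely. The resulting sequence satisfies Assumption 2. By (4), $K\le C\tau\varepsilon^2/(\sigma_N^2\delta)\le\tau/\delta$ for small $\delta$. The sequence therefore has a period $T\asymp\tau/\delta$.

Fix a smooth function $\chi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$, and set
$$\varphi_j(w)=\varepsilon f_j^{\mathsf T}(w-x_j)\,\chi(\|w-x_j\|/\varepsilon).$$
These functions vanish outside disjoint open balls of radius $\varepsilon$, and satisfy $\|\nabla\varphi_j\|\le C\varepsilon$ and $\|\nabla^2\varphi_j\|\le C$.

Let $\omega=(\omega_{j,\nu})$, with $1\le j\le K$ and $\nu\ge0$, be an array of signs. During period $2\nu$, put $\theta_j(i)=\omega_{j,\nu}$. During period $2\nu+1$, interpolate linearly from $\omega_{j,\nu}$ to $\omega_{j,\nu+1}$. Give every agent the cost
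$$J_{k,i}=J^\circ-\kappa\sum_j\theta_j(i)\varphi_j.$$
Its Hessian is within $C\kappa$ of $I$. Its gradient changes by at most $C\kappa\varepsilon/T\le C\kappa\delta\varepsilon/\tau$ per iteration. Since $\tau\ge c\varepsilon$, Assumption 1 holds for a small constant $\kappa\le1/2$. Let the gradient errors be independent $\mathcal N(0,\sigma^2I/n)$ vectors.

Let $i(j,\nu)$ be an instant of period $2\nu$ at which the tour is at time $t_j$. At that instant, the point $x_j+\kappa\varepsilon\omega_{j,\nu}f_j$ is feasible, and the cost gradient there equals $\nabla J^\circ(x_j)$. This vector is orthogonal to $f_j$, because $x_j$ minimizes $J^\circ$ and $x_j\pm\varepsilon f_j$ are feasible. The optimality condition at $x_j$ therefore carries over, and
$$w^\star_{i(j,\nu)}=x_j+\kappa\varepsilon\omega_{j,\nu}f_j.\tag{7}$$

### B. The Information Bound

Fix a strategy and an index $\nu$, and draw the signs independently and uniformly. Let $\mathbb P_\omega$ be the law of all queries, observations and outputs through period $2\nu$. Let $\omega^j$ be $\omega$ with $\omega_{j,\nu}$ reversed. Let $Q_j$ count the queries made in the ball around $x_j$ during periods $2\nu-1$ and $2\nu$. Then $\sum_jQ_j\le2NT$.

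Reversing the sign changes only the means of those $Q_j$ responses, each by at most $C\kappa\varepsilon$. The chain rule for relative entropy and (4) give
$$\frac1K\sum_j\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^j})\le\frac{C\kappa^2\varepsilon^2}{\sigma^2K}\sum_j\mathbb E_\omega Q_j\le\frac{C\kappa^2\varepsilon^{2+d}}{\sigma_N^2\delta}=C\kappa^2.$$
Choose $\kappa$ so that this is at most $1/2$. By Pinsker's and Jensen's inequalities, the total variation distance $\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^j})$ is at most $1/2$ on average over $j$.

Let $L_{j,\nu}(\omega)$ be the expectation under $\mathbb P_\omega$ of $\min\{\|w_i^\star-w_{1,i}\|^2,\kappa^2\varepsilon^2\}$ at $i=i(j,\nu)$. The two targets in (7) are $2\kappa\varepsilon$ apart, so
$$L_{j,\nu}(\omega)+L_{j,\nu}(\omega^j)\ge\kappa^2\varepsilon^2\big(1-\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^j})\big).$$
Thus $K^{-1}\sum_jL_{j,\nu}(\omega)$ has mean at least $\kappa^2\varepsilon^2/4$ for every $\nu$. These quantities are bounded, so the reverse Fatou lemma provides one array $\omega$ for which their limit superior over $\nu$ is at least $\kappa^2\varepsilon^2/4$. On that instance, $\mathcal E\ge\kappa^2\varepsilon^2/4$. ∎

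## Appendix B: Proof of the Upper Bounds

Take $\varepsilon$ from (4), with $d=d_r$ for Theorem 1 and with $d=3/2$ or $d=2$ for Theorem 2. We must attain $\mathcal E\le C\varepsilon^2$. All agents query the same point and their responses are averaged, so the noise variance on bounded sets is at most $C\sigma_N^2$.

The plan is to estimate in advance a *bank* of points that covers the possible locations of the minimizer, and then select among them using the current constraints.

### A. Estimating One Point

**Lemma 2.** Let $\mathbb X$ be a known closed convex set containing a point of norm at most $C$. Let $q$ be a known vector with $\|q\|\le C$, and let $x$ minimize $J_{i_1}(w)+q^{\mathsf T}w$ over $\mathbb X$. From any $c\varepsilon^d/\delta$ reserved instants in $[i_1,i_1+C\varepsilon/\delta]$, one can compute a pair $(\hat x,\hat y)$ with $\|\hat x\|\le C$ such that, for each $i$ in that interval, the error
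$$\xi=\|\hat x-x\|+\|\hat y-\nabla J_i(x)\|$$
satisfies $\mathbb E\,\xi^{m+3}\le C\varepsilon^{m+3}$. This holds conditionally on the history before the first reserved instant.

*Proof.* Strong convexity gives $\|x\|\le C$, so we may intersect $\mathbb X$ with a known ball containing $x$. On this ball the gradients change by at most $C\varepsilon$ during the interval. It therefore suffices to treat $i=i_1$.

Run $n$ projected stochastic gradient steps with step-sizes $\gamma_t=2/(\lambda_{\min}(t+t_0))$, where $t_0=\lceil2\lambda_{\max}/\lambda_{\min}\rceil$. The exact gradient step is a contraction with factor $1-\gamma_t\lambda_{\min}$, and $x$ is a fixed point of the exact projected step. The mean-square distance $E_t$ to $x$ thus obeys
$$E_{t+1}\le(1-\gamma_t\lambda_{\min})E_t+C\gamma_t\varepsilon^2+C\gamma_t^2\sigma_N^2.$$
Multiplying by $(t+t_0)(t+t_0-1)$ and summing gives $E_n\le C(n^{-2}+\varepsilon^2+\sigma_N^2/n)$. Average $n$ further gradients at the final iterate to obtain $\hat y$. For $n\ge c\sigma_N^2/\varepsilon^2$ and small $\delta$, this run has $\mathbb E\,\xi^2\le C\varepsilon^2$, conditionally on its past.

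By (4), we can afford $2m+3$ such runs. Measure distances between pairs by the sum of the two norms. Keep the run at the center of the smallest ball, among balls centered at runs, that contains $m+2$ runs. If $m+2$ runs have error at most $t$, this ball has radius at most $2t$ and contains one of them, so the retained error is at most $3t$. Otherwise $m+2$ runs have error above $t$. Markov's inequality and successive conditioning give
$$\mathbb P(\xi>3t)\le2^{2m+3}(C\varepsilon^2/t^2)^{m+2}.$$
Integrating this tail proves the claim. ∎

### B. Selecting from a Bank

Let $x^\circ$ minimize $J_i$ over a closed convex set $\mathbb W$. Put $\kappa_0=\lambda_{\min}/\lambda_{\max}$ and
$$\mathrm{res}(x,y)=\|x-P_{\mathbb W}[x-y/\lambda_{\max}]\|.$$
The map $x\mapsto P_{\mathbb W}[x-\nabla J_i(x)/\lambda_{\max}]$ is a contraction with factor $1-\kappa_0$ and fixed point $x^\circ$. Consequently, if $(\hat x,\hat y)$ estimates $(x,\nabla J_i(x))$ with error $\xi$, then
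$$\kappa_0\|x-x^\circ\|-2\xi\le\mathrm{res}(\hat x,\hat y)\le2\|x-x^\circ\|+2\xi.\tag{8}$$

**Lemma 3.** Suppose each point of a finite deterministic bank has an estimate as in Lemma 2. Suppose one bank point is within $C\varepsilon$ of $x^\circ$, and every ball of radius $t\varepsilon$, $t\ge1$, contains at most $Ct^m$ bank points. Then the pair with the least residual estimates $(x^\circ,\nabla J_i(x^\circ))$ with mean-square error at most $C\varepsilon^2$.

*Proof.* Let $D_a$ be the distance from bank point $a$ to $x^\circ$, and let $\xi_a$ be its estimation error. Write $0$ for the nearby point and $*$ for the selected one. By (8), $D_*\le C(\varepsilon+\xi_0+\xi_*)$. The final error obeys the same bound.

Either $\xi_*\le\varepsilon+\xi_0$ or $D_*\le C\xi_*$. The final mean-square error is therefore at most
$$C\varepsilon^2+C\sum_a\mathbb E\big[\xi_a^2\,\mathbb 1\{D_a\le C\xi_a\}\big]\le C\varepsilon^2+C\varepsilon^2\sum_a\min\{1,(\varepsilon/D_a)^{m+1}\}.$$
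Grouping the points into dyadic shells around $x^\circ$ bounds the last sum by a constant. ∎

### C. Banks for Affine Constraints

Write $g_{l,i}(w)=b_{l,i}^{\mathsf T}w-z_l(i)$. By Assumption 2, each $b_{l,i}$ and $z_l(i)$ changes by at most $\delta$ per iteration. For $S\subseteq\{1,\dots,m\}$, let $B_{S,i}$ and $z_{S,i}$ collect the rows and offsets indexed by $S$. Let $w_i^S$ minimize $J_i$ under these inequality constraints alone.

Divide time into frames of length $F=\lceil2\sqrt m\,\varepsilon/\delta\rceil$. At the start $i_0$ of each frame, launch one process for each $S$ with $|S|\le r$. A process lasts two frames and supplies a bank during the second. At most $2^{m+1}$ processes run at once, and they take turns making queries.

For $S=\emptyset$, the bank is the unconstrained minimizer of $J_{i_0}$. It is estimated by Lemma 2 during the first frame.

*Choice of time scale.* For $S\ne\emptyset$, let $s_1\ge\dots\ge s_{|S|}$ be the singular values of $B_{S,i_0}$. If $s_1<\lambda_{\min}/7$, the process supplies nothing. Otherwise, set
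$$a_l=1+\frac{s_l}{\varepsilon},\qquad\pi_j=\prod_{l>j}a_l,\qquad\rho=\max_{1\le j\le|S|}\frac{a_j}{\pi_j}.$$
Since $a_j\le\rho\pi_j$, we have $\rho\pi_{j-1}\le(\rho\pi_j)^2$. Starting from $\pi_{|S|}=1$, we obtain $a_1\le\rho\pi_1\le\rho^{2^{|S|-1}}$. As $a_1\ge c/\varepsilon$ and $|S|\le r$, it follows that
$$\rho\ge c\,\varepsilon^{-2^{1-r}}.\tag{9}$$
Fix an index $j$ attaining $\rho$. Then $a_j\ge\rho$, so $s_j/\varepsilon\to\infty$ as $\delta\to0$. The process works in consecutive epochs of length $h=\lfloor\varepsilon s_j/\delta\rfloor\le F$.

*Construction of the bank.* At the start $i_1$ of an epoch, let $B=B_{S,i_1}$ and $z=z_{S,i_1}$. Take a singular value decomposition $B=\sum_ls_l'u_lv_l^{\mathsf T}$. We have $|s_l'-s_l|\le C\varepsilon$. Thus $s_l'\ge s_j/2$ for $l\le j$, and $s_l'\le C\varepsilon a_l$ for all $l$. For a large constant $C_1$, define
$$\mathbb X=\{w:\ s_l'v_l^{\mathsf T}w=u_l^{\mathsf T}z\ \text{ for }l\le j\},$$
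$$\mathbb G=\Big\{\varepsilon\sum_{l>j}n_lv_l:\ n_l\in\mathbb Z,\ |n_l|\le C_1a_l\Big\}.$$
If $\mathbb X$ has no point of norm at most $1+3/\lambda_{\min}$, the bank is empty. Otherwise it consists of the points
$$x_q=\arg\min_{w\in\mathbb X}\ \big\{J_{i_1}(w)+q^{\mathsf T}w\big\},\qquad q\in\mathbb G.$$
Here $\|q\|\le C$ and $|\mathbb G|\le C\pi_j$. By (9), each point can be given at least
$$\frac{ch}{\pi_j}\ge\frac{c\varepsilon^2\rho}{\delta}\ge\frac{c\varepsilon^{d_r}}{\delta}$$
instants of the epoch, as Lemma 2 requires. At time $i$, the process supplies the bank of its latest completed epoch, for which $i-i_1\le2h$.

*Counting property.* The component of $\nabla J_{i_1}(x_q)$ parallel to $\mathbb X$ is $-q$. Hence $\|x_q-x_{q'}\|\ge\|q-q'\|/\lambda_{\max}$. A ball of radius $t\varepsilon$, $t\ge1$, therefore contains at most $Ct^r\le Ct^m$ points from the union of all supplied banks.

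*Covering property.* Let $i\ge F$ and $|U|\le r$. Let $S\subseteq U$ be the set of constraints active at $w=w_i^U$. If $S=\emptyset$, then $w$ is within $C\varepsilon$ of the unconstrained minimizer of $J_{i_0}$.

Otherwise, each $l\in S$ satisfies $b_{l,i}^{\mathsf T}w=z_l(i)\ge1/2$, so $\|b_{l,i}\|\ge\lambda_{\min}/6$ by Fact 1. Thus $s_1\ge\lambda_{\min}/6-C\varepsilon$, and the process for $S$ is operating. The optimality conditions are
$$B_{S,i}w=z_{S,i},\qquad\nabla J_i(w)+B_{S,i}^{\mathsf T}\beta=0,\qquad\|\beta\|\le C.$$
Since $i-i_1\le2h$, they imply
$$\|Bw-z\|\le C\varepsilon s_j,\qquad\|\nabla J_{i_1}(w)+B^{\mathsf T}\beta\|\le C\varepsilon.\tag{10}$$
The first inequality shows that $w'=P_{\mathbb X}[w]$ is within $C\varepsilon$ of $w$. In particular, the bank is not empty.

The component of $B^{\mathsf T}\beta$ parallel to $\mathbb X$ is $\sum_{l>j}s_l'(u_l^{\mathsf T}\beta)v_l$. For $C_1$ large enough, it is within $C\varepsilon$ of some $q\in\mathbb G$. By the second inequality in (10), the component of $\nabla J_{i_1}(w')+q$ parallel to $\mathbb X$ has norm at most $C\varepsilon$. Strong convexity gives $\|x_q-w\|\le C\varepsilon$.

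Lemma 3 now provides, for every $U$ with $|U|\le r$, a pair $(\hat x_U,\hat y_U)$ that estimates $(w_i^U,\nabla J_i(w_i^U))$ with mean-square error at most $C\varepsilon^2$. If $m\le M-1$, taking $U=\{1,\dots,m\}$ proves Theorem 1.

### D. Vertices

Suppose now that $m\ge M$, so $r=M-1$. The minimizer may be a vertex, whose location is known exactly once its active set is identified. Fix $i$ and omit it from the notation. Let $\xi$ be the largest error among the pairs $(\hat x_U,\hat y_U)$, so that $\mathbb E\,\xi^2\le C\varepsilon^2$.

For any $S$, let $\mathrm{res}_S$ be the residual for the constraints in $S$, and define
$$D_S=\min_{|U|\le r}\|w^U-w^S\|,\qquad R_S=\min_{|U|\le r}\mathrm{res}_S(\hat x_U,\hat y_U).$$
By (8),
$$\kappa_0D_S-2\xi\le R_S\le2D_S+2\xi.\tag{11}$$
Write $D$ and $R$ for these quantities when $S=\{1,\dots,m\}$, and let $\hat x$ be the $\hat x_U$ attaining $R$. Again by (8), $\|\hat x-w^\star\|\le(R+3\xi)/\kappa_0$.

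Call $S$ a *vertex set* if it consists of $M$ constraints with linearly independent normals whose boundaries meet at a point $v_S\in\mathbb W$. Choose a vertex set $\hat S$ with the largest $R_S$. Output the projection of $v_{\hat S}$ onto the ball with center $\hat x$ and radius $2R/\kappa_0$. If there is no vertex set, output $\hat x$.

If $D\le5\xi/\kappa_0$, then $R\le C\xi$, and the whole ball lies within $C\xi$ of $w^\star$.

Suppose instead that $D>5\xi/\kappa_0$. By Carathéodory's theorem for cones, $-\nabla J(w^\star)$ is a nonnegative combination of linearly independent active normals, indexed by some $S^\circ$. Then $w^{S^\circ}=w^\star$, and $D>0$ forces $|S^\circ|=M$. So $S^\circ$ is a vertex set with $D_{S^\circ}=D$.

By (11), $R_{\hat S}\ge R_{S^\circ}>3\xi$, and hence $D_{\hat S}>0$. Every constraint of $\hat S$ must then be active at $w^{\hat S}$, since an inactive one could be dropped. Thus $w^{\hat S}=v_{\hat S}$. This point is feasible and solves a relaxation of the problem, so it equals $w^\star$. Finally, $R>3\xi$, so $w^\star$ lies in the ball and the output is exactly $w^\star$. This completes the proof of Theorem 1. ∎

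### E. Convex Constraints

For $M\ge3$, take $d=2$ and frames of length $\lfloor\varepsilon^2/\delta\rfloor$. During the frame starting at $i_0$, estimate $w_{i_0}^\star$ by Lemma 2. Output this estimate throughout the next frame. By (3), the mean-square error is at most $C\varepsilon^2$.

For $M=2$, take $d=3/2$ and frames of length $\lfloor\varepsilon/\delta\rfloor$. In the first half of the frame starting at $i_0$, compute an estimate $\hat x_0$ of $w_{i_0}^\star$ by Lemma 2. The event $\|\hat x_0-w_{i_0}^\star\|\le\sqrt\varepsilon$ fails with probability at most $C\varepsilon^2$. All our outputs are bounded, so the failure event contributes at most $C\varepsilon^2$. We condition on a history in which the event holds.

Let the bank consist of the unconstrained minimizer of $J_{i_0}$ and a maximal $\varepsilon$-separated subset of the part of $\partial\mathbb W_{i_0}$ within distance $C_2\sqrt\varepsilon$ of $\hat x_0$. Here $C_2$ is a large constant. A convex subset of a disc has perimeter at most that of the disc. The bank therefore has at most $C\varepsilon^{-1/2}$ points, with at most $Ct$ in any disc of radius $t\varepsilon$, $t\ge1$.

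The second half of the frame provides $c\varepsilon^{3/2}/\delta$ instants per point. Lemma 2 applies, with $\mathbb X$ a singleton for each boundary point.

Let $i$ lie in the next frame. If $g_i(w_i^\star)<0$, then $w_i^\star$ is within $C\varepsilon$ of the unconstrained minimizer of $J_{i_0}$. Otherwise $|g_{i_0}(w_i^\star)|\le C\varepsilon$. Convexity and $g_{i_0}(0)\le-1/2$ then show that $g_{i_0}$ changes sign between $(1-C'\varepsilon)w_i^\star$ and $(1+C'\varepsilon)w_i^\star$, for a large constant $C'$. So $w_i^\star$ is within $C\varepsilon$ of $\partial\mathbb W_{i_0}$ and, by (3), within $C\varepsilon$ of a bank point. Lemma 3 completes the proof of Theorem 2. ∎

## Appendix C: Proof of Theorem 3

Let $\bar w_i=\frac1N\sum_kw_{k,i}$. Since $A$ is doubly stochastic, this is also the average of the $\psi_{k,i}$.

### A. Upper Bound

Set $n=\lceil2/(\mu\lambda_{\min})\rceil$ and $\Delta=n\delta$, so that $\Delta\le C\delta/\mu\le C$. Consider a window $i_0\le i\le i_0+n$ with $i_0\ge1$, and let
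$$u=\frac{w_{i_0}^\star}{1+2(1+3/\lambda_{\min})\Delta}.$$
By convexity and Assumption 2, $u$ is feasible throughout the window. By (3), $\|u-w_i^\star\|^2\le C\Delta$ there. Since $\|u-w_{i_0}^\star\|\le C\Delta$, inequality (2) at time $i_0$ and the drift bounds give, for $i_0<i\le i_0+n$ and all $w$,
$$\nabla J_i(u)^{\mathsf T}(w-u)\ge-C[g_{i-1}(w)]_+-C\Delta(1+\|w-u\|).\tag{12}$$

Let $\gamma=1-\|A-\frac1N\mathbb 1\mathbb 1^{\mathsf T}\|^2>0$, and define
$$X_i=\sum_k\|w_{k,i}-u\|^2,\qquad Y_i=\sum_kp_{k,i}(\psi_{k,i}),\qquad Z_i=\sum_k\|\psi_{k,i}-\bar w_i\|^2.$$

*Penalty and combination steps.* Each penalty $p$ is convex, has a $1$-Lipschitz gradient, and attains its minimum value $0$ at $u$. Hence
$$\nabla p(\zeta)^{\mathsf T}(\zeta-u)\ge p(\zeta)+\tfrac12\|\nabla p(\zeta)\|^2.$$
As $\mu\eta\le1$, the penalty step gives $\|\psi-u\|^2\le\|\zeta-u\|^2-2\mu\eta\,p(\zeta)$ and $p(\psi)\le p(\zeta)$. The combination step preserves the average and multiplies the squared disagreement by at most $1-\gamma$. Therefore
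$$X_i+2\mu\eta Y_i+\gamma Z_i\le\sum_k\|\zeta_{k,i}-u\|^2.\tag{13}$$

*Adaptation step.* By Assumptions 1 and 3, the conditional mean of the right side of (13) is at most
$$(1-2\mu\lambda_{\min}+C\mu^2)X_{i-1}+C\mu^2-2\mu\sum_k\nabla J_{k,i}(u)^{\mathsf T}(w_{k,i-1}-u).$$
If agent $k$ owns constraint $l$, then
$$g_{l,i-1}(\bar w_{i-1})\le g_{l,i-1}(\psi_{k,i-1})+2\|\psi_{k,i-1}-\bar w_{i-1}\|.$$
It follows that $[g_{i-1}(\bar w_{i-1})]_+\le C(\sqrt{Y_{i-1}}+\sqrt{Z_{i-1}})$. Splitting $w_{k,i-1}-u$ at $\bar w_{i-1}$ and applying (12), we get
$$-\sum_k\nabla J_{k,i}(u)^{\mathsf T}(w_{k,i-1}-u)\le C\big(\sqrt{Y_{i-1}}+\sqrt{Z_{i-1}}+\Delta+\Delta\sqrt{X_{i-1}}\big).$$

*Recursion.* Young's inequality gives
$$C\mu\sqrt Y\le\mu\eta Y+\frac{C'\mu}{\eta},\qquad C\mu\sqrt Z\le\frac\gamma2Z+C'\mu^2,\qquad C\mu\Delta\sqrt X\le\frac{\mu\lambda_{\min}}2X+C'\mu\Delta^2.$$
Let $V_i$ be the expectation of the left side of (13). Using $\mu\le1/\eta$ and taking $\mu_0$ small, we conclude that
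$$V_i\le(1-\mu\lambda_{\min})V_{i-1}+C\mu(1/\eta+\Delta).\tag{14}$$
Thus $V_{i_0+n}\le\frac14V_{i_0}+C(1/\eta+\Delta)$. Replacing $u$ by the reference point of the next window at most doubles $V$ and adds $C\Delta$. The values at the starts of successive windows therefore satisfy $V'\le\frac12V+C(1/\eta+\Delta)$. Together with (14), this gives $\limsup_iV_i\le C(1/\eta+\Delta)$. Since $\|u-w_i^\star\|^2\le C\Delta$, part (a) follows.

### B. Lower Bound

By convexity, it suffices to bound the error of $\bar w_i$ from below. Unused constraints are set to $-1$.

Suppose first that $\mu\ge\sqrt\delta/\sigma_N$. Use no constraints, the costs $\frac12\|w\|^2$, and independent Gaussian gradient errors of total variance $\sigma^2$, with network average $\bar v_i$. Then $\bar w_i=(1-\mu)\bar w_{i-1}-\mu\bar v_i$. The limiting error is $\mu\sigma_N^2/(2-\mu)$ if $\mu<2$ and is infinite otherwise. In both cases it is at least $\sigma_N\sqrt\delta/2$.

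Suppose next that $\mu<\sqrt\delta/\sigma_N$. Set $n=\lfloor\sigma_N/(8\sqrt\delta)\rfloor$ and $\alpha=\sqrt{n\delta}$. Then $\mu n\le1/8$, and $\alpha\le1/4$ for small $\delta$. Let $y_i$ move back and forth between $-\alpha/2$ and $\alpha/2$ in steps of $\alpha/n$. Use the cost $J^\circ$ at every agent, exact gradients, and the two constraints
$$w(1)\pm\alpha\big(w(2)-y_i\big)-1\le0.$$
Their drift is $\alpha^2/n=\delta$, and $w_i^\star=e_1+y_ie_2$.

Assume $\mathcal E<\alpha^2/64$. Then $x_i=\mathbb E\bar w_i$ is within $\alpha/8$ of $w_i^\star$ for all large $i$. Summing the averaged recursion over a passage from $y_i=-\alpha/2$ to $y_{i+n}=\alpha/2$ gives
$$x_{i+n}-x_i=\mu\sum_{j=i}^{i+n-1}(2e_1-x_j)-f,$$
where $f$ is a nonnegative combination of $e_1\pm\alpha e_2$. In particular, $|f(2)|\le\alpha f(1)$.

The first coordinate yields $f(1)\le\alpha/4+(1+\alpha/8)/8\le1/4$. The second coordinate then yields
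$$\frac{3\alpha}4\le x_{i+n}(2)-x_i(2)\le\mu n\alpha+\frac\alpha4\le\frac{3\alpha}8,$$
a contradiction. Hence $\mathcal E\ge n\delta/64\ge\sigma_N\sqrt\delta/600$ for small $\delta$. ∎

## References

[1] Z. J. Towfic and A. H. Sayed, "Adaptive penalty-based distributed stochastic convex optimization," arXiv:1312.4415, 2013.

[2] S. A. Alghunaim and A. H. Sayed, "Distributed coupled multi-agent stochastic optimization," arXiv:1712.08817, 2017.

[3] J. Cutler, D. Drusvyatskiy, and Z. Harchaoui, "Stochastic optimization under distributional drift," arXiv:2108.07356, 2021.

[4] S. Khodadadian, "Stochastic tracking of drifting affine fixed points," arXiv:2610.25699, 2026.

[5] O. Besbes, Y. Gur, and A. Zeevi, "Non-stationary stochastic optimization," *Operations Research*, vol. 63, 2015.

[6] B. Hamoud, I. Usmanova, and K. Y. Levy, "Safety in the face of adversity: Achieving zero constraint violation in online learning with slowly changing constraints," in *Proc. AISTATS*, 2025, arXiv:2505.00398.

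[7] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," arXiv:1205.0079, 2012.

[8] D. Sarkar and A. Chakrabartty, "Nested convex-body chasing for online optimization with evolving feasible sets," arXiv:2608.29074, 2026.

[9] Z. Gao, Y. Han, Z. Ren, and Z. Zhou, "Batched multi-armed bandits problem," in *Proc. NeurIPS*, 2019.

[10] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[11] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] J.-S. Pang, "A posteriori error bounds for the linearly-constrained variational inequality problem," *Mathematics of Operations Research*, vol. 12, 1987.

[13] H. Sagan, *Space-Filling Curves*. Springer, 1994.
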